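# Optimal Regularization for Multi-Modal Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularizers for multi-modal metric learning are usually compared through upper bounds, and these bounds favor the Frobenius norm over the trace norm. In this paper we ask which regularizer is actually best. For every spectrum of the target metric and every offset, we determine the high-dimensional minimax rate up to a constant change of margin and a logarithm of the number of modalities. The rate is governed by an infimal convolution of the trace, Frobenius and operator group norms, in which the offset weights the trace part. One penalized rule attains it for all spectra simultaneously, whereas the balls of every unitarily invariant norm lose a polynomial factor. In particular, the positive semi-definite Schatten-$s$ ball of radius $A$ with offset at most $b$ needs about $A^sb^{2-s}$ examples for $1\le s\le2$, so the trace norm can be quadratically better than the Frobenius norm.

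## 1 Introduction

Objects such as songs and images are often described by several heterogeneous groups of features. Multi-modal metric learning [11] assigns a Mahalanobis distance to each group and adds these distances up. Two objects can then be declared similar when their total distance is below an offset $b$. Each modality may have a very high dimension, so the quality of the learned metric depends on how it is regularized.

Cao et al. [2] related the generalization error of single-modal metric learning to Rademacher complexities. Lei and Ying [8] developed the multi-modal theory for group norms. They observed that their bound for the Frobenius norm is never larger than their bound for a Schatten-$s$ norm with $1<s\le2$, because the data matrices have rank one, and concluded that the former is preferable. Guo and Ying [4] likewise found no gain from the trace norm in similarity learning. Verma and Branson [16] proved a sample complexity bound proportional to the squared Frobenius norm, together with a lower bound in terms of the dimension. The dimension-free bounds of Tatli et al. [15] for triplets are also quadratic in either norm, and Zhou et al. [18] studied the selection of modalities. The known gains for the trace norm [5, 6] come from properties of the data, such as near isotropy.

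These results do not say how many examples are needed to compete with a given metric, and so they cannot identify the best regularizer. We answer this question. The relevant quantity is a functional $\Omega(M,b)$ which, for one modality, ignores small eigenvalues, charges an eigenvalue $a\le b$ about $a^2$, and charges an eigenvalue $a>b$ only about $ba$. We prove a dimension-free generalization bound of order $\sqrt{\Omega\log(2m)/n}$ for $m$ modalities and $n$ examples, and a lower bound of order $\sqrt{\Omega/n}$ for every spectrum. The functional $\Omega$ never exceeds the squared Frobenius group norm appearing in [8, 16], and it can be as small as the order of that norm itself.

The closest precedent is the theory of Winnow. Littlestone [9] and Sabato et al. [13] showed that, up to logarithms, non-negative linear classifiers with $\ell_1$-norm $A$ and threshold $b$ have sample complexity of order $bA$. This corresponds to a trace ball with one-dimensional modalities, and the idea that a low threshold helps is theirs. Matrix versions of Winnow [17] pay a logarithm of the dimension. We avoid it by representing the Gaussian kernel of a metric as a linear functional on symmetric tensors.

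Section 2 introduces the problem and the regularizer. Section 3 proves the upper bounds. Section 4 proves the lower bounds and specializes both to Schatten norms. Section 5 compares regularizers, and Section 6 lists what remains open.

**Notations.** We write $\mathbb N_n=\{1,\dots,n\}$, $[t]_+=\max(t,0)$, and $|\cdot|$ for the Euclidean norm. Let $\mathbb S$ be the set of tuples $M=(M^1,\dots,M^m)$ of symmetric $d\times d$ matrices, and let $\mathbb S_+$ consist of those with positive semi-definite blocks. With $\|\cdot\|_{S(s)}$ the Schatten norm, put
$$\|M\|_{S(s),1}=\sum_{l=1}^m\|M^l\|_{S(s)},\qquad 1\le s\le\infty .$$
Eigenvalues $\lambda_i(\cdot)$ are listed in non-increasing order, and $M\trianglelefteq M_0$ means that $\lambda_i(M^l)\le\lambda_i(M_0^l)$ for all $i,l$. The $\sigma_i$ are independent uniform signs. The letters $c,C$ denote positive absolute constants.

## 2 Formulation of the problem

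We use the model of [8]. The input space $\mathcal X$ consists of all $x=(x^1,\dots,x^m)$ with $x^l\in\mathbb R^d$ and $|x^l|\le1/2$, so that each modality has diameter one. The sample $\boldsymbol z$ consists of $n\ge2$ independent examples $z_i=(x_i,y_i)$ from a distribution $\rho$ on $\mathcal X\times\{0,1\}$. Let $r(y,y')$ be $1$ if $y=y'$ and $-1$ otherwise, and set
$$d_M(x,x')=\sum_{l=1}^m(x^l-x'^l)^\top M^l(x^l-x'^l),\qquad \Phi_{M,b}(z,z')=[1+r(y,y')(d_M(x,x')-b)]_+ .$$
The hinge risk $\mathcal E(M,b)$ is the expectation of $\Phi_{M,b}$ over two independent examples. Its empirical version $\mathcal E_{\boldsymbol z}(M,b)$ averages over all pairs $i\ne j$. Replacing $\Phi_{M,b}$ by the margin loss $\min\{1,2\Phi_{M,b}\}$ defines $\bar{\mathcal E}$ and $\bar{\mathcal E}_{\boldsymbol z}$. We judge a model by its pair error
$$\operatorname{err}(M,b)=\Pr\{r(y,y')(d_M(x,x')-b)\ge0\}\le\bar{\mathcal E}(M,b)\le2\mathcal E(M,b).$$
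The minimax rate of a class $\mathcal H$ of models is
$$\mathfrak M_n(\mathcal H)=\inf_{\mathcal A}\sup_\rho\Big[\mathbb E\operatorname{err}(\mathcal A(\boldsymbol z))-\inf_{\mathcal H}\bar{\mathcal E}\Big],$$
where the algorithm $\mathcal A$ may return any element of $\mathbb S\times\mathbb R$.

**Definition 1.** For $M\in\mathbb S_+$ and $b\ge1$, let
$$\Omega(M,b)=\min\Big\{2b\|P\|_{S(1),1}+\|Q\|_{S(2),1}^2:\ M=P+Q+R,\ \ P,Q,R\in\mathbb S_+,\ \ \|R\|_{S(\infty),1}\le\tfrac12\Big\}.$$

This functional is lower semi-continuous, convex in $M$ and non-decreasing in $b$. Its scalar counterpart is the Huber function
$$h_b(u)=\min\{2bp+q^2:\ p,q\ge0,\ p+q\ge u\},$$
which equals $u^2$ for $0\le u\le b$ and $2bu-b^2$ for $u\ge b$.

**Lemma 1.** *Let $M,M_0\in\mathbb S_+$ and $b\ge1$.*

*(a) If $M\trianglelefteq M_0$, then $\Omega(M,b)\le\Omega(M_0,b)$.*

*(b) If $b\le\|M\|_{S(\infty),1}$, then $\Omega(M,b)\ge b^2/4$.*

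*(c) For each $l$ we have $\Omega(M,b)\ge\sum_ih_b([\lambda_i(M^l)-\frac12]_+)$, with equality if $m=1$. In particular, if a block has $k$ eigenvalues of size at least $a\ge1$, then $\Omega(M,b)\ge ka\min(a,b)/4$.*

*Proof.* In (a) we can write $M^l=T_lM_0^lT_l^\top$ with contractions $T_l$. Conjugating a decomposition of $M_0$ by these matrices increases no Schatten norm. In (b), every decomposition has $\|P\|_{S(1),1}+\|Q\|_{S(2),1}\ge b-\frac12\ge b/2$, so $\Omega\ge h_b(b/2)$.

For (c), let $p_i,q_i$ be the diagonal entries of $P^l,Q^l$ in an eigenbasis of $M^l$. Then $p_i+q_i\ge\lambda_i(M^l)-\frac12$, and the cost is at least $\sum_i(2bp_i+q_i^2)$. When $m=1$, a diagonal decomposition attains the bound. □

## 3 Generalization bounds and Rademacher complexities

We first bound the Rademacher complexity of the kernels $\exp(-d_P)$ and then derive a generalization bound. Three standard facts are used.

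* **Contraction** ([7]; see [8, Lemma 2]). If $T\subset\mathbb R^n$ and each $\psi_i$ is $L$-Lipschitz, then $\mathbb E\sup_{t\in T}\sum_i\sigma_i\psi_i(t_i)\le L\,\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$.
* **Matrix Rademacher sums** [12]. For symmetric matrices $A_i$, we have $\mathbb E\operatorname{Tr}\exp(\sum_i\sigma_iA_i)\le\operatorname{Tr}\exp(\frac12\sum_iA_i^2)$.
* **U-statistics** ([3, Lemma A.1], combined with symmetrization and McDiarmid's inequality as in [2]). Let $\mathcal G$ be a class of symmetric $[0,1]$-valued functions of two examples and let $n'=\lfloor n/2\rfloor$. With probability at least $1-\delta$,
$$\sup_{g\in\mathcal G}\Big[\mathbb Eg-\frac{\sum_{i\ne j}g(z_i,z_j)}{n(n-1)}\Big]\le\frac2{n'}\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^{n'}\sigma_ig(z_i,z_{n'+i})+\sqrt{\frac{2\log(1/\delta)}n}.\tag{1}$$

Let $c_j$ be the value at $1$ of the $j$-th Laguerre polynomial. By [14, Section 5.1], we have $c_0=1$, $c_1=0$ and
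$$(j+1)c_{j+1}=2jc_j-jc_{j-1},\qquad\sum_{j\ge0}c_jt^j=\frac{e^{-t/(1-t)}}{1-t}\quad(|t|<1).\tag{2}$$

**Lemma 2.** *We have $|c_j|\le1$ for all $j$.*

*Proof.* Put $\Delta_0=0$ and $\Delta_j=j(c_j-c_{j-1})$, so that the recurrence reads $\Delta_{j+1}=\Delta_j-c_j$. The numbers $S_j=jc_j^2+\Delta_j\Delta_{j+1}$ satisfy $S_0=0$ and
$$S_{j+1}-S_j=(j+1)c_{j+1}^2-jc_j^2-\Delta_{j+1}(c_{j+1}+c_j)=c_j^2 .$$
Since $\Delta_j(\Delta_j-c_j)\ge-c_j^2/4$, it follows that $(j-\frac14)c_j^2\le\sum_{i<j}c_i^2$. For $j\ge2$ the right side is at most $j-1$ by induction, because $c_1=0$. □

Let $V_k$ be the space of symmetric tensors of order $k$ over $\mathbb R^{d+1}$. An orthonormal basis $u_1,\dots,u_{d+1}$ induces an orthonormal basis $\{u^\alpha:|\alpha|=k\}$ of $V_k$. Here $\alpha$ is a multi-index, $|\alpha|=\sum_i\alpha_i$, and $u^\alpha$ is the normalized symmetrization of $\bigotimes_iu_i^{\otimes\alpha_i}$. A geometric variable of mean $g$ takes the value $j\ge0$ with probability $g^j/(1+g)^{j+1}$.

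The identity in the next lemma is a form of the Laguerre formulas for thermal states in quantum optics [1]. What matters for us is that the operators have norm at most one, so they can be multiplied over modalities without loss.

**Lemma 3.** *For each unit vector $v\in\mathbb R^{d+1}$ there are symmetric operators $O_k(v)$ on $V_k$, $k\ge0$, of norm at most one, with the following property. Let $G$ be positive definite with orthonormal eigenvectors $u_i$ and eigenvalues $g_i$, and let the $\alpha_i$ be independent geometric variables of means $g_i$. Then*
$$\mathbb E_\alpha\langle u^\alpha,O_{|\alpha|}(v)u^\alpha\rangle=\exp(-v^\top Gv).$$

*Proof.* Complete $v$ to an orthonormal basis. Let $\Pi_{k,j}$ be the orthogonal projection onto the span of those induced basis vectors of $V_k$ in which $v$ occurs $j$ times. Set $O_k(v)=\sum_jc_j\Pi_{k,j}$. Its norm is at most one by Lemma 2.

For a matrix $T$, write $T^{(k)}$ for the restriction of $T^{\otimes k}$ to $V_k$. This map is multiplicative. The trace of $T^{(k)}$ is the $k$-th complete symmetric polynomial in the eigenvalues of $T$, so $\sum_k\operatorname{Tr}T^{(k)}=\det(I-T)^{-1}$ whenever $\|T\|_{S(\infty)}<1$.

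Let $J=(I+G)^{-1}G$, and let $T_t=I-(1-t)vv^\top$ for $t\in[0,1]$. Then $T_t^{(k)}=\sum_jt^j\Pi_{k,j}$. The probability of $\alpha$ is $\det(I+G)^{-1}$ times the eigenvalue of $J^{(|\alpha|)}$ at $u^\alpha$. Hence the non-negative numbers $\pi_j=\mathbb E_\alpha\langle u^\alpha,\Pi_{|\alpha|,j}u^\alpha\rangle$ satisfy
$$\sum_j\pi_jt^j=\frac{\sum_k\operatorname{Tr}(JT_t)^{(k)}}{\det(I+G)}=\frac1{\det(I+G-GT_t)}=\frac1{1+(1-t)h},\qquad h=v^\top Gv .$$
Thus $\pi_j=h^j/(1+h)^{j+1}$, and (2) gives $\sum_jc_j\pi_j=e^{-h}$. □

We combine this representation with the change of measure used in PAC-Bayesian analysis [10].

**Theorem 4.** *For all $x_i,x_i'\in\mathcal X$ and $T>0$,*
$$\frac1n\mathbb E_\sigma\sup_{P\in\mathbb S_+,\ \|P\|_{S(1),1}\le T}\ \sum_{i=1}^n\sigma_ie^{-d_P(x_i,x_i')}\le e\sqrt{\frac{2T\log(1+m)}n}.$$

*Proof.* Extend $x_i^l-x_i'^l$ by one coordinate to a unit vector $v_i^l$. For $\mathbf k=(k_1,\dots,k_m)$, define on $V_{\mathbf k}=\bigotimes_lV_{k_l}$ the operator
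$$H_{\mathbf k}=\sum_{i=1}^n\sigma_i\bigotimes_{l=1}^mO_{k_l}(v_i^l).$$
Given $P$, let $G^l=(P^l\oplus0)+I/m$, so that $\sum_l(v_i^l)^\top G^lv_i^l=1+d_P(x_i,x_i')$. Let $\nu$ be the law of an array $\alpha=(\alpha^1,\dots,\alpha^m)$ of independent geometric variables whose means are the eigenvalues of the $G^l$. Write $u^\alpha$ for the tensor product of the corresponding basis vectors. Put $f(\alpha)=\langle u^\alpha,H_{\mathbf k}u^\alpha\rangle$, where $k_l=|\alpha^l|$. Then $|f|\le n$, and Lemma 3 gives
$$\mathbb E_\nu f=e^{-1}\sum_i\sigma_ie^{-d_P(x_i,x_i')} .$$

Let $\nu_0$ be the law in which all the means equal $a=1/m$. The relative entropy of a geometric law of mean $g\ge a$ with respect to one of mean $a$ is
$$g\log\frac ga-(1+g)\log\frac{1+g}{1+a}.$$
It vanishes at $g=a$, and its derivative is $\log\frac g{1+g}+\log(1+m)\le\log(1+m)$. Therefore $\mathrm{KL}(\nu\|\nu_0)\le T\log(1+m)$.

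The weight $\nu_0(\alpha)$ depends only on $\mathbf k$. Denote it by $w_{\mathbf k}$, and note that $\sum_{\mathbf k}w_{\mathbf k}\dim V_{\mathbf k}=1$. For $\eta>0$, Jensen's inequality gives $e^{\eta f(\alpha)}\le\langle u^\alpha,e^{\eta H_{\mathbf k}}u^\alpha\rangle$, whence
$$\mathbb E_{\nu_0}e^{\eta f}\le Z:=\sum_{\mathbf k}w_{\mathbf k}\operatorname{Tr}e^{\eta H_{\mathbf k}} .$$
The variable $Z$ does not depend on $P$, and the bound for matrix Rademacher sums yields $\mathbb E_\sigma Z\le e^{n\eta^2/2}$. Since $\eta\,\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^{\eta f}$, we obtain
$$\mathbb E_\sigma\sup_P\mathbb E_\nu f\le\frac{T\log(1+m)}\eta+\frac{n\eta}2 .$$
Optimizing over $\eta$ finishes the proof. □

**Remark 1.** The complexity of the distances $d_P$ themselves is linear in $T$, while Theorem 4 has $\sqrt T$. Its logarithm is necessary. Take $d=T=1$ and $m=2^n$, and let $(|x_i^l-x_i'^l|)_{i\le n}$ run through $\{0,1\}^n$ as $l$ varies. The left side is then at least $(1-e^{-1})/2$.

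**Theorem 5.** *There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, all $M\in\mathbb S_+$ and $b\ge1$ satisfy*
$$\operatorname{err}(M,b)\le\bar{\mathcal E}_{\boldsymbol z}(M,b)+\operatorname{pen}(M,b)+\sqrt{\frac{2\log(1/\delta)}n},\qquad\operatorname{pen}(M,b):=C_0\sqrt{\frac{(\Omega(M,b)+b^2)\log(2m)}n}.$$

*Proof.* Let $\psi_1(t)=\min\{1,[2+2t]_+\}$ and $\psi_{-1}(t)=\min\{1,[1-2t]_+\}$. Both functions are $2$-Lipschitz and constant on $[\frac12,\infty)$. For an optimal decomposition $M=P+Q+R$, set
$$g(z,z')=\psi_{r(y,y')}\big(d_P(x,x')+d_Q(x,x')-b\big).\tag{3}$$
Since $0\le d_R\le\frac12$, checking the two values of $r$ gives
$$\mathbf 1\{r(d_M-b)\ge0\}\le g\le\min\{1,2\Phi_{M,b}\}.\tag{4}$$

Fix $\beta=2^j$ and $W=2^k$ with integers $0\le j\le k$. Let $\mathcal G_{j,k}$ consist of the functions (3) with $P,Q\in\mathbb S_+$ and
$$\|P\|_{S(1),1}\le W^2/\beta,\qquad\|Q\|_{S(2),1}\le W,\qquad1\le b\le\beta .$$
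Replacing $d_P$ by $\min(d_P,2\beta)$ does not change these functions. By contraction, the Rademacher average of $\mathcal G_{j,k}$ over $n'$ pairs is at most twice the sum of the averages of $\min(d_P,2\beta)$, $d_Q$ and $b$. We bound these in turn.

We have $\min(d_P,2\beta)=\chi(e^{-d_P/\beta})$, where $\chi(t)=-\beta\log\max(t,e^{-2})$ is $e^2\beta$-Lipschitz. Contraction and Theorem 4 with $T=W^2/\beta^2$ bound the first average by $e^3W\sqrt{2\log(1+m)/n'}$.

The second average is at most $(W/n')\,\mathbb E\max_lF_l$, where
$$F_l=\Big\|\sum_{i\le n'}\sigma_i(x_i^l-x_{n'+i}^l)(x_i^l-x_{n'+i}^l)^\top\Big\|_{S(2)} .$$
Given the sample, $F_l$ has mean at most $\sqrt{n'}$ and changes by at most $2$ when one sign is flipped. So $F_l-\mathbb E_\sigma F_l$ is sub-Gaussian with variance proxy $n'$, and the second average is at most $W(1+\sqrt{2\log m})/\sqrt{n'}$. The third is at most $\beta/\sqrt{n'}\le W/\sqrt{n'}$.

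Apply (1) to each $\mathcal G_{j,k}$ with failure probability $2^{-j-k-2}\delta$, and note that $j+k+2\le2W^2$. With probability at least $1-\delta$, the deviation over every $\mathcal G_{j,k}$ is at most
$$CW\sqrt{\log(2m)/n}+\sqrt{2\log(1/\delta)/n}.$$
Given $(M,b)$, let $\beta$ and $W$ be the least powers of two with $\beta\ge b$ and $W^2\ge\Omega(M,b)+b^2$. Then $g\in\mathcal G_{j,k}$ and $W^2\le4(\Omega(M,b)+b^2)$. The claim follows from (4). □

**Corollary 1.** *Let all minima and infima be taken over $M\in\mathbb S_+$ and $b\ge1$. A minimizer $(\hat M,\hat b)$ of $\bar{\mathcal E}_{\boldsymbol z}+\operatorname{pen}$ satisfies*
$$\mathbb E\operatorname{err}(\hat M,\hat b)\le\inf\big[\bar{\mathcal E}+\operatorname{pen}\big]+2/\sqrt n .\tag{5}$$
*For $\lambda>0$, a minimizer $(M_{\boldsymbol z},b_{\boldsymbol z})$ of $\mathcal E_{\boldsymbol z}+\lambda(\Omega+b^2)$ satisfies*
$$\mathbb E\operatorname{err}(M_{\boldsymbol z},b_{\boldsymbol z})\le2\inf\big[\mathcal E+\lambda(\Omega+b^2)\big]+\frac{C_0^2\log(2m)}{8\lambda n}+\frac2{\sqrt n}.$$

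*Proof.* Integrating the tail in Theorem 5 gives $\mathbb E\sup[\operatorname{err}-\bar{\mathcal E}_{\boldsymbol z}-\operatorname{pen}]\le2/\sqrt n$. Comparing the minimizer with a fixed model and taking expectations yields (5). For the second claim, use in addition $\bar{\mathcal E}_{\boldsymbol z}\le2\mathcal E_{\boldsymbol z}$ and $\operatorname{pen}\le2\lambda(\Omega+b^2)+C_0^2\log(2m)/(8\lambda n)$. □

The first rule has no tuning parameter. The second is a convex program for each fixed offset.

## 4 Estimating minimax rates

We now show that $\Omega$ is the right measure of complexity for each individual spectrum. For $M_0\in\mathbb S_+$ and $b_0\ge1$, let
$$\mathcal H(M_0,b_0)=\{(M,b):M\in\mathbb S_+,\ M\trianglelefteq M_0,\ 1\le b\le b_0\}.$$
This class bounds every eigenvalue of every modality and leaves the eigenvectors free. No distance in it exceeds $\|M_0\|_{S(\infty),1}$, so larger offsets are of no interest.

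**Theorem 6.** *Let $1\le b_0\le\|M_0\|_{S(\infty),1}$, $\Omega_0=\Omega(M_0,b_0)$ and $K=6000$. Then*
$$\mathfrak M_n(\mathcal H(M_0,b_0))\le C\sqrt{\frac{\Omega_0\log(2m)}n},$$
*and the rule in (5) attains this bound without knowing $(M_0,b_0)$. If $d\ge\max_l\operatorname{rank}M_0^l+\lceil\Omega_0/4\rceil$, then*
$$\mathfrak M_n(\mathcal H(KM_0,Kb_0))\ge\frac1{64}\min\Big\{1,\sqrt{\frac{\Omega_0}n}\Big\}.$$
*If also $n\le\Omega_0/4$, then every algorithm has expected pair error at least $1/32$ under some distribution for which a member of $\mathcal H(KM_0,Kb_0)$ has zero hinge risk.*

Dilation by $K$ amounts to changing the margin by a constant factor. We have not tried to make this constant small.

### 4.1 A lower bound for every spectrum

Assume the hypotheses of the lower bound. Put $d_0=\max_l\operatorname{rank}M_0^l$, $B=2b_0$, and $\mu_{li}=2\lambda_i(M_0^l)$ for $i\le d_0$. By Lemma 1(b), $4\Omega_0\ge1$. We first extract a dual certificate for $\Omega_0$.

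**Lemma 7.** *There are numbers $v_{li}\in\{0\}\cup[1,B]$ such that $S=\sum_{l,i}\mu_{li}v_{li}$ satisfies $S\ge2\Omega_0$, and $\sum_iv_{li}^2\le2S$ for every $l$.*

*Proof.* Let $\theta$ be a probability vector on $\mathbb N_m$. Split each $\mu_{li}$ into the three parts
$$\min(\mu_{li},\theta_l),\qquad q_{li}=\min([\mu_{li}-\theta_l]_+,B\theta_l),\qquad p_{li}=[\mu_{li}-\theta_l-B\theta_l]_+ .$$
Their halves are the eigenvalues of admissible matrices $R,Q,P$ in Definition 1. By the Cauchy–Schwarz inequality, with $0/0=0$,
$$4\Omega_0\le\sum_{l,i}\Big(2Bp_{li}+\frac{q_{li}^2}{\theta_l}\Big)\le\max_{0\le v_{li}\le B}\sum_{l,i}\big(2\mu_{li}v_{li}-\theta_l(2v_{li}+v_{li}^2)\big).$$
For the second inequality, note that the summands agree at $v_{li}=q_{li}/\theta_l$, or at $v_{li}=B$ if $\theta_l=0$.

The last sum is linear in $\theta$ and concave in $v$. The minimax theorem therefore provides $v$ with entries in $[0,B]$ such that
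$$2\sum_{l,i}\mu_{li}v_{li}\ge4\Omega_0+V,\qquad V=\max_l\sum_i(2v_{li}+v_{li}^2).$$
In modality $l$, let the entries smaller than one have sum $s_l$. Among these entries, set to one the $\lceil s_l\rceil$ with the largest $\mu_{li}$, and set the others to zero. This does not decrease $\sum\mu_{li}v_{li}$. Afterwards $\sum_iv_{li}^2\le V+1\le V+4\Omega_0\le2S$. □

Pair labels that come from two classes cannot be chosen freely. The next lemma therefore shatters the distances to the origin while controlling all the other distances.

**Lemma 8.** *Let $N=\lceil\Omega_0/4\rceil$ and $b=288b_0$. There are $a_1,\dots,a_N\in\mathcal X$ such that, for each $\sigma\in\{\pm1\}^N$, some $M_\sigma\in\mathbb S_+$ with $M_\sigma\trianglelefteq KM_0$ satisfies, for all $j,k\in\mathbb N_N$,*
$$\sigma_j\big(d_{M_\sigma}(a_j,0)-b\big)\ge1,\qquad d_{M_\sigma}(a_j,a_k)\le b-1,\qquad d_{M_\sigma}(a_j,-a_k)\ge b+1.\tag{6}$$

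*Proof.* *Step 1: assigning points to eigenvalues.* Take $v$ and $S$ from Lemma 7. For $v_{li}\ne0$, let $n_{li}=\lceil\max(v_{li}^2,\mu_{li}v_{li})\rceil$. Then $n_{li}\le2(v_{li}^2+\mu_{li}v_{li})$, so $\sum_in_{li}\le N_0:=\lfloor6S\rfloor$. Also $N_0\ge4S$, because $S\ge\frac12$.

Independently for each $l$, choose uniformly at random disjoint sets $I_{li}\subset\mathbb N_{N_0}$ of sizes $n_{li}$, with $I_{li}=\emptyset$ if $v_{li}=0$. Define
$$\Gamma_j=\sum_{(l,i):\,j\in I_{li}}\frac{\mu_{li}v_{li}}{n_{li}} .$$
This is a sum over $l$ of independent $[0,1]$-valued variables, and its mean is $\gamma=S/N_0\ge1/6$. Hence $\mathbb E\Gamma_j^2\le\gamma+\gamma^2$. The Paley–Zygmund inequality gives
$$\Pr\{\Gamma_j\ge1/12\}\ge\frac{\gamma}{4(1+\gamma)}\ge\frac1{28}.$$
For some choice of the sets, at least $N_0/28\ge\Omega_0/4$ indices therefore have $\Gamma_j\ge1/12$. Keep $N$ of them and call them $1,\dots,N$. Delete all other indices from the sets $I_{li}$, leaving the numbers $n_{li}$ unchanged.

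*Step 2: the metrics and the points.* Let $f_1,\dots,f_{d_0},\xi_1,\dots,\xi_N$ be orthonormal in $\mathbb R^d$. Define
$$w_{li}=36\sqrt{\mu_{li}}\Big(f_i+\sum_{j\in I_{li}}\frac{\sigma_j\xi_j}{\sqrt{n_{li}}}\Big),\qquad M_\sigma^l=\sum_iw_{li}w_{li}^\top .$$
For fixed $l$ these vectors are orthogonal, and $|w_{li}|^2\le2592\mu_{li}\le K\lambda_i(M_0^l)$. Thus $M_\sigma\trianglelefteq KM_0$.

Put $t_j=(288\Gamma_j)^{-1/2}\le24^{-1/2}$. With $\kappa_j\in[0,1]$ to be chosen, let
$$a_j^l=\frac13\Big[\kappa_jf_1+t_j\sum_{i:\,j\in I_{li}}\Big(\frac{v_{li}}{\sqrt{n_{li}}}f_i+\xi_j\Big)\Big].$$
The sum has at most one term, so $|a_j^l|\le(1+\sqrt2\,t_j)/3\le1/2$.

The linear map $x\mapsto(\langle w_{li},x^l\rangle)_{l,i}$ turns $d_{M_\sigma}$ into squared Euclidean distance. It sends $a_j$ to
$$\zeta_j=\kappa_ju+p_j+\sigma_jq_j .$$
Here $u$ has entries $12\sqrt{\mu_{l1}}$ at the positions $(l,1)$. At the positions $(l,i)$ with $j\in I_{li}$, the vector $q_j$ has entries $12t_j\sqrt{\mu_{li}/n_{li}}$, and the entries of $p_j$ are $v_{li}$ times as large. All other entries vanish. These three vectors are non-negative and do not depend on $\sigma$. Moreover,
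$$|u|^2\ge b,\qquad\langle p_j,q_j\rangle=144t_j^2\Gamma_j=\tfrac12,\qquad|q_j|^2\le|p_j|^2\le B/2\le b/256 .$$
By continuity we can choose $\kappa_j\in[0,1]$, independently of $\sigma$, so that $|\kappa_ju+p_j|^2+|q_j|^2=b$.

*Step 3: the distances.* This choice gives $\sigma_j(|\zeta_j|^2-b)=2\langle\kappa_ju+p_j,q_j\rangle\ge1$. It also gives $\frac78\sqrt b\le\kappa_j|u|\le\sqrt b$. Each $\zeta_j$ is thus within $\sqrt b/4$ of $\sqrt b\,u/|u|$. Consequently $|\zeta_j-\zeta_k|^2\le b/4$ and $|\zeta_j+\zeta_k|^2\ge9b/4$, which proves (6). □

*Proof of Theorem 6.* The upper bound follows from (5) and Lemma 1(a),(b).

For the lower bound, let $\tau=\min\{1,\sqrt{N/n}\}$. Let $\rho_\sigma$ give mass $\frac12$ to the origin with label $0$. For each $j$, let it give mass $(1-\tau\sigma_j)/(4N)$ to $(a_j,0)$ and mass $(1+\tau\sigma_j)/(4N)$ to $(-a_j,1)$.

By (6), the model $(M_\sigma,b)\in\mathcal H(KM_0,Kb_0)$ has non-zero loss only when the origin is paired with an atom of mass $(1-\tau)/(4N)$. So $\bar{\mathcal E}(M_\sigma,b)=(1-\tau)/4$, and its hinge risk is zero if $\tau=1$.

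Let $(M',b')$ be the output of an algorithm. Put $\hat\sigma_j=1$ if $d_{M'}(a_j,0)\ge b'$, and $\hat\sigma_j=-1$ otherwise. Since $d_{M'}(a_j,0)=d_{M'}(-a_j,0)$, the output errs on the pair $\{0,a_j\}$ in the first case and on $\{0,-a_j\}$ in the second. Hence
$$\operatorname{err}(M',b')\ge\sum_j\frac{1-\tau\sigma_j\hat\sigma_j}{4N}=\frac{1-\tau}4+\frac\tau{2N}\#\{j:\hat\sigma_j\ne\sigma_j\}.$$

We finish with Assouad's argument. If $\sigma$ and $\sigma'$ differ in one coordinate, the Hellinger affinity of $\rho_\sigma$ and $\rho_{\sigma'}$ is
$$1-\frac{1-\sqrt{1-\tau^2}}{2N}\ge1-\frac{\tau^2}{2N}.$$
Their $n$-fold products therefore have affinity at least $\frac12$. The two error probabilities of any test add up to at least half the squared affinity, hence to at least $\frac18$. For uniformly random $\sigma$ we get $\Pr\{\hat\sigma_j\ne\sigma_j\}\ge1/16$. The expected excess is thus at least $\tau/32$ for some $\sigma$. Since $N\ge\Omega_0/4$, both remaining assertions follow. □

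**Remark 2.** The proof uses only that the output is an even function of $x-x'$. The lower bound therefore also holds for algorithms that return a Mahalanobis distance with cross-modal terms, or an arbitrary norm.

### 4.2 Schatten-norm examples

For $K\le b\le A$, consider the class
$$\mathcal B_s(A,b)=\{(M,b'):M\in\mathbb S_+,\ \|M\|_{S(s),1}\le A,\ 1\le b'\le b\}.$$
We say that it has *complexity* $D$ if, for all sufficiently large $d$ and all $n\ge 2$,
$$c_s\min\{1,\sqrt{D/n}\}\le\mathfrak M_n(\mathcal B_s(A,b))\le C_s\sqrt{D\log(2m)/n},$$
where $c_s,C_s>0$ depend only on $s$. In the proofs we write $A_l=\|M^l\|_{S(s)}$ and ignore zero blocks.

**Example 1.** *For $1\le s\le2$, the class $\mathcal B_s(A,b)$ has complexity $A^sb^{2-s}$.*

*Proof.* Put the eigenvalues of $M^l$ above $bA_l/A$ into $P^l$, and the others into $Q^l$. Then
$$\operatorname{Tr}P^l\le A_l(A/b)^{s-1},\qquad\|Q^l\|_{S(2)}^2\le A_l^2(b/A)^{2-s}.$$
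Hence $\Omega+b^2\le4A^sb^{2-s}$ on the class, and (5) gives the upper bound.

For the lower bound, let $b_0=b/K$. Let $M_0$ have one non-zero block, of rank $k=\lfloor(A/b)^s\rfloor$, whose non-zero eigenvalues equal $b_0$. Then $\mathcal H(KM_0,Kb_0)\subset\mathcal B_s(A,b)$, and $\Omega_0\ge kb_0^2/4$ by Lemma 1(c). Apply Theorem 6. □

**Example 2.** *For $2\le s<\infty$, the class $\mathcal B_s(A,b)$ has complexity $A^s$.*

*Proof.* Put the eigenvalues above $A_l/(2A)$ into $Q^l$, and the others into $R^l$. Then $\|Q^l\|_{S(2)}^2\le A_l^2(2A)^{s-2}$, so $\Omega+b^2\le(2^{s-2}+1)A^s$. For the lower bound, argue as in Example 1 with $b_0=1$ and $k=\lfloor(A/K)^s\rfloor$. □

| norm on each modality | trace | $S(s)$, $1<s<2$ | Frobenius | $S(s)$, $2<s<\infty$ |
|---|---|---|---|---|
| upper bound from [8] | $A^2$ | $A^2$ | $A^2$ | not covered |
| upper and lower bounds here | $bA$ | $A^sb^{2-s}$ | $A^2$ | $A^s$ |

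Table 1: Sample complexity of $\mathcal B_s(A,b)$ at a small fixed accuracy, omitting logarithms and constants that depend on $s$.

## 5 Discussions

**Trace norm versus Frobenius norm.** Lei and Ying [8] compare two regularizers through the smallest balls that contain the best model $M^*$. Suppose that $M^*$ has a single non-zero eigenvalue $A$ and a bounded offset. Its trace ball and its Frobenius ball have the same radius. By Example 1, the former has complexity $A$ and the latter has complexity $A^2$. The ordering suggested by the upper bounds is therefore reversed.

**Roles of the offset and of positivity.** Example 1 shows that the gain disappears when $b$ is as large as $A$. It also disappears for indefinite matrices, which the formulation in [8] allows. For orthonormal $f,\xi_1,\dots,\xi_N$, take
$$a_j=\frac{f+\xi_j}3,\qquad M_\sigma=18ff^\top+\frac92\sum_j\sigma_j(f\xi_j^\top+\xi_jf^\top).$$
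The three distances in (6) equal $2+\sigma_j$, $0$ and $8+2\sigma_j+2\sigma_k$, so (6) holds with $b=2$. Moreover $\|M_\sigma\|_{S(1)}\le18+9\sqrt N$. The proof of Theorem 6 then shows that the symmetric trace ball of radius $A$ needs order $A^2$ examples, even with offset $2$.

**No norm is optimal.** One might hope that some norm outside the Schatten family, possibly depending on $b$, does as well as $\Omega$. This fails already for one modality.

**Proposition 9.** *Let $m=1$, let $b=Kt$ with $t\in\mathbb N$, and let $d$ be sufficiently large. For every unitarily invariant norm there is $M^*\in\mathbb S_+$ with $\lambda_1(M^*)\ge b$ such that the class $\mathcal B=\{(M,b'):M\in\mathbb S_+,\ \|M\|\le\|M^*\|,\ 1\le b'\le b\}$ satisfies*
$$\mathfrak M_n(\mathcal B)\ge c\min\Big\{1,\ b^{1/4}\sqrt{\Omega(M^*,b)/n}\Big\}.$$

*Proof.* Let $E$ have the single non-zero eigenvalue $t^{3/2}$. Let the non-zero eigenvalues of $F$ be $t$, once, and $1$, repeated $t^2$ times. Recall that a unitarily invariant norm is monotone on $\mathbb S_+$ with respect to $\trianglelefteq$.

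If $\|E\|\le\|F\|$, take $M^*=KF$ and $M_0=E$. Then $\Omega(M^*,b)\le\|M^*\|_{S(2)}^2=2K^2t^2$, while Lemma 1(c) gives $\Omega(M_0,t)\ge t^{5/2}/4$.

Otherwise take $M^*=KtE$ and $M_0=tF$. Then $\Omega(M^*,b)\le2b\operatorname{Tr}M^*=2K^2t^{7/2}$, while $\Omega(M_0,t)\ge t^4/4$.

In both cases $\mathcal H(KM_0,Kt)\subset\mathcal B$ and $\Omega(M_0,t)\ge\sqrt t\,\Omega(M^*,b)/(8K^2)$. Apply Theorem 6. □

The rule in (5) competes with the same $(M^*,b)$ at the rate $\sqrt{\Omega(M^*,b)/n}$. Describing the target by a norm ball can thus multiply the sample complexity by order $\sqrt b$, whichever unitarily invariant norm is chosen. The reason is that rescaling two metrics can reverse which of them is harder to learn, and a homogeneous regularizer cannot reflect this.

## 6 Conclusions

We have shown that the difficulty of high-dimensional multi-modal metric learning is described by one functional of the spectrum and the offset. Penalizing it is minimax optimal for all spectra at once, up to a constant change of margin and a factor $\sqrt{\log(2m)}$. Three questions remain.

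Firstly, the logarithm is necessary in Theorem 4, but we have not determined for which spectra it is necessary in Theorem 6.

Secondly, our lower bound requires a dimension of order at least $\Omega$. In lower dimensions the number of parameters also limits the rate, and a formula covering both regimes would be of interest.

Thirdly, our upper bounds control the pair error. The unclipped hinge risk needs a localized argument, since its uniform deviation is quadratic in the norm at the level of sample complexity, even for one-dimensional modalities and a small threshold [13].
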